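# Sublinear Output-Sensitive Multiplication of Flat, Well-Conditioned Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the product of two real $U\times U$ matrices $A$ and $C$ when $AC$ has at most $Z$ nonzero entries and is *balanced*, i.e., has $O(Z/U)$ of them in each row and column. Jacob and Stöckel compute such a product in time $\tilde O(UZ^{(\omega-1)/2}+N)$, where $N$ counts the nonzero input entries. For dense input and small $Z$ the term $N$ dominates. We ask whether it is needed.

We show that it is not, provided that $A$ and $C$ have norm at most 1, entries of size $\tilde O(U^{-1/2})$, and inverses of polylogarithmic norm. For $Z\le U^{5/4}$ we give a Monte Carlo algorithm that computes every entry of $AC$ to any inverse polynomial error with $\tilde O\big(U(UZ)^{(\omega-1)/3}+Z(UZ)^{1/3}\big)$ arithmetic operations. For $Z=\tilde O(U)$ this is $O(U^{1.84})$, although $N=\tilde\Omega(U^2)$. A corresponding bound holds in the I/O model.

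Under the same assumptions we determine how many input entries must be read. For error $U^{-O(1)}\le\varepsilon\le1/\log U$ and $2U\le Z\le U^{4/3}$ the answer is $U\min\{\varepsilon^{-2},\sqrt Z\}$, up to polylogarithmic factors. If the positions of the nonzeros are given, this holds for all $Z\ge 2U$. Without any one of balance, flatness, good conditioning or square shape, $\Omega(U^2)$ reads are needed at high precision.

## 1 Introduction

An output-sensitive algorithm for the product $AC$ gets faster as the number $Z$ of nonzero entries of $AC$ decreases. The known classical algorithms stop getting faster when they reach the input size $N$, because they begin by compressing all of $A$ and $C$.

The balanced case of Jacob and Stöckel [15, Theorem 2] makes this limit conspicuous. Their algorithm hashes the rows of $A$ and the columns of $C$ into about $\sqrt Z$ buckets each, in time $\tilde O(N)$. Everything after that takes time $\tilde O(UZ^{(\omega-1)/2})$, which for small $Z$ is far below $U^2$. So nearly all of the time goes into producing $\tilde O(U\sqrt Z)$ numbers. Could one instead just *read* $\tilde O(U\sqrt Z)$ entries of the input?

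This looks unlikely. If $AC$ is invertible, then every input entry occurs in an inner product that defines a nonzero output entry. Sampling $p$ terms of these inner products leaves an error of order $1/\sqrt p$.

We show that the answer is nevertheless yes for flat, well-conditioned real matrices and $Z\le U^{4/3}$. The reason is that for square matrices and invertible $X$,
$$AC=X\quad\text{if and only if}\quad CX^{-1}A=I .$$
If $X$ is close to $AC$, then $K=CX^{-1}A-I$ is small, and $AKC$ equals $AC-X$ up to a second-order term. Any $p\times p$ submatrix of $K$ can be computed from $p$ rows of $C$ and $p$ columns of $A$. Sampling both inner indices of $AKC$ therefore estimates the residual $AC-X$ with noise *proportional to the residual*. For balanced output and $p\approx\sqrt Z$, this halves the error in every round. We also show that $\sqrt Z$ is the point at which such a gain first becomes possible.

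### 1.1 Preliminaries

As in [15], a word holds a field element, here a real number. Arithmetic operations and comparisons take unit time. The input is given as two arrays, and a *read* is an access to one of their entries. In the I/O model [2], with memory size $M$ and block size $B$, we assume that $A$ is stored by columns and $C$ by rows.

We write $A_{i,*}$ for a row and $A_{*,j}$ for a column. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the largest absolute entry is $\|\cdot\|_{\max}$. Throughout, $P=AC$.

For $\mu,\kappa\ge1$, a pair of real $U\times U$ matrices is **$(\mu,\kappa)$-regular** if
$$\|A\|,\|C\|\le1,\qquad \|A\|_{\max},\|C\|_{\max}\le\sqrt{\mu/U},\qquad \|P^{-1}\|\le\kappa .$$
It is **regular** if $\mu$ and $\kappa$ are polylogarithmic in $U$. Regular pairs are dense: each row of $A$ has norm at least $1/\kappa$, so $N\ge U^2/(\mu\kappa^2)$.

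The product has at most $Z$ nonzeros in total and at most $D$ in each row and column. As it is invertible, $Z\ge U$. It is **balanced** if $D=O(Z/U)$. A **pattern** is a set of at most $Z$ positions, at most $D$ in each row and column, that contains all nonzeros of $P$. Algorithms are given $\mu,\kappa,Z,D$, and are given a pattern only where we say so.

For $0<\varepsilon<1$, an **$\varepsilon$-product** is a matrix $X$, listed by its nonzeros, with $\|X-P\|_{\max}\le\varepsilon$. The notation $\tilde O$ hides powers of $\log(U\kappa/\varepsilon)$. Suppose that $A$ and $C$ are integer matrices divided by known factors of size $U^{O(1)}$. Then a suitable $\varepsilon=U^{-O(1)}$ and rounding give the exact product.

Let $\omega\in(2,3]$ be the exponent of a recursive bilinear algorithm for square matrix multiplication. Every $\omega>9/4$ is available [16,3].

**Fact 1 ([15], Fact 1).** *Let $\beta=\min\{a,b,c\}$. An $a\times b$ and a $b\times c$ matrix can be multiplied in time $O(abc\,\beta^{\omega-3})$ and with $\tilde O\big(abc\,\beta^{\omega-3}/(M^{\omega/2-1}B)+(ab+bc+ac)/B\big)$ I/Os.*

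### 1.2 Our results

The main theorem gives an algorithm that is faster than a scan of its input.

**Theorem 2.** *Let $(A,C)$ be regular, with balanced product and $Z\le U^{5/4}$. There is a Monte Carlo algorithm with the following properties.*

*(a) Its running time is $\tilde O\big(U(UZ)^{(\omega-1)/3}+Z(UZ)^{1/3}\big)$.*

*(b) For $B\le\sqrt U$ it performs $\tilde O\big(U(UZ)^{(\omega-1)/3}/(M^{\omega/2-1}B)+Z(UZ)^{1/3}/B\big)$ I/Os.*

*(c) It returns an $\varepsilon$-product with probability at least $1-1/U^2$.*

As $\omega$ tends to $9/4$, the exponent for $Z=\tilde O(U)$ tends to $11/6$. The time is polynomially below $U^2$ whenever $Z\le U^{5/4-\Omega(1)}$. The next theorem minimizes the number of reads instead.

**Theorem 3.** *Let $(A,C)$ be $(\mu,\kappa)$-regular. With probability at least $1-1/U^2$, an $\varepsilon$-product can be found*

*(a) in polynomial time with $\tilde O\big(\mu\kappa^2U\min\{\varepsilon^{-2},\sqrt Z+D^2\}\big)$ reads;*

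*(b) with $\tilde O\big(\mu\kappa^2U\min\{\varepsilon^{-2},\sqrt Z+D\}\big)$ reads, if a pattern is given;*

*(c) in time $\tilde O\big(UZ^{(\omega-1)/2}+Z^{3/2}\big)$, if a pattern is given, the pair is regular, the product is balanced and $Z\le U^{4/3}$.*

For $Z\le U^{2/(4-\omega)}$, the bound in (c) is that of Jacob and Stöckel with the term $N$ removed. Our lower bound puts no restriction on computation.

**Theorem 4.** *Let $U$ be a sufficiently large power of two, $2U\le Z\le U^2$, $D=2Z/U$ and $\varepsilon\le1/\log U$. A randomized algorithm that returns an $\varepsilon$-product with probability at least $2/3$ on all $(O(\log U),320)$-regular pairs with these parameters needs*
$$\Omega\big(U\min\{\varepsilon^{-2},\sqrt Z\}\big)$$
*reads, even if a pattern is given.*

A balanced product has $D=O(\sqrt Z)$, and it has $D^2=O(\sqrt Z)$ if $Z\le U^{4/3}$. For regular pairs with balanced product, Theorems 3 and 4 therefore match when $Z\le U^{4/3}$, and for all $Z$ when a pattern is given. In these cases there is a threshold. With $pU$ reads the best error is about $1/\sqrt p$ until $p$ reaches about $\sqrt Z$. A polylogarithmic factor more gives any inverse polynomial error.

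We do not determine the number of reads for unknown positions and $Z>U^{4/3}$, and we do not claim that the running times are optimal.

**Result structure.** Section 2 constructs the estimator of the residual. Section 3 finds the large entries of an estimated matrix without evaluating all of them. Section 4 combines the two and proves Theorems 2 and 3. Section 5 proves Theorem 4 and shows that none of the assumptions on the input can simply be dropped.

### 1.3 Related work

| Method | Reads | Time | Notes |
|---|---|---|---|
| Jacob–Stöckel [15] | all | $\tilde O(UZ^{(\omega-1)/2}+U^2)$ | Exact, any field. |
| [1,4,13], using [3] | all | $U^{2+o(1)}$ | Exact, any field, $Z\le U^{3/2}$, balance not needed. |
| Sampling [8,12] | $\tilde O(U/\varepsilon^2)$ | polynomial | Flat input. |
| Compressed sensing [19] | $\tilde O(Z)$ | polynomial | $A$ flat and orthogonal. |
| This paper, Thm. 2 | $\tilde O(U(UZ)^{1/3})$ | $\tilde O(U(UZ)^{(\omega-1)/3}+Z(UZ)^{1/3})$ | Regular, $Z\le U^{5/4}$. |
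| This paper, Thm. 3(a) | $\tilde O(U\sqrt Z)$ | polynomial | Regular, $Z\le U^{4/3}$. |

**Table 1.** Algorithms for dense $U\times U$ input and a balanced product with $Z$ nonzeros.

Pagh [17] and Williams and Yu [22] compute sparse products in time $\tilde O(U^2+UZ)$, and Pagh and Stöckel [18] treat the I/O model. The general bound of [15] was improved by Abboud, Bringmann, Fischer and Künnemann [1]. Bennett et al. [4] reprove that result by compressed sensing, Graia [13] makes it deterministic, and Bringmann, Fischer and Nakos [6] extend it to approximately sparse products. All of these algorithms read the whole input, as they must in their generality. Subquadratic algorithms for very sparse products are known for quantum computers [7].

Cohen and Lewis [8] and Drineas, Kannan and Mahoney [12] approximate a product by sampling the inner index. We use this for our first approximation. On its own it saves nothing once $\varepsilon\le U^{-1/2}$.

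If $A$ is orthogonal, then $C=A^{T}P$, so sampled rows of $C$ are known linear measurements of the columns of $P$. Compressed sensing [19] then recovers $P$. This needs the entries of $A^{-1}$, which we do not have, and Theorem 4 shows that the problem is harder without them. Dasarathy et al. [9] recover matrices with evenly spread nonzeros from two-sided sketches. Forming their sketch of $AC$ again reads all of the input.

We borrow several tools. The correction step is a Newton-type iteration, combined with hard thresholding [5] and with fresh samples in each round, as in Gross's golfing scheme [14]. Section 3 uses Valiant's signed aggregation [21] and the tree search of [22] and [15, Lemma 4]. The trace estimate in Section 5 is the argument behind the uncertainty principle of Donoho and Stark [11]. To our knowledge, the estimator based on $CX^{-1}A-I$ and the threshold at $U\sqrt Z$ reads are new.

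**Comparison summary.** Our algorithms apply only to regular real input. On such input, with balanced product and $Z\le U^{5/4-\Omega(1)}$, they are polynomially faster than any algorithm that scans the input. Compared with sampling, they replace a polynomial dependence on $1/\varepsilon$ by a polylogarithmic one.

## 2 Sampling the residual

A **sampler** of width $p$ and error $\sigma$ for a matrix $F$ is a procedure that draws a random pair $L\in\mathbb R^{U\times p}$, $R\in\mathbb R^{p\times U}$ with
$$\mathbb E\big[((LR)_{i,j}-F_{i,j})^2\big]\le\sigma^2\qquad\text{for all }i,j .$$

**Lemma 1.** *Let $(A,C)$ be $(\mu,\kappa)$-regular and let $K$ be a fixed $U\times U$ matrix. Let $k_1,\dots,k_p,l_1,\dots,l_p$ be independent and uniform in $[U]$.*

*(a) The matrix $\frac Up\sum_sA_{*,k_s}C_{k_s,*}$ has expectation $P$, and each entry has variance at most $\mu/p$.*

*(b) The matrix $\frac{U^2}{p^2}\sum_{s,t}A_{*,k_s}K_{k_s,l_t}C_{l_t,*}$ has expectation $AKC$, and entry $(i,j)$ has variance at most*
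$$\frac\mu p\Big(\|(AK)_{i,*}\|^2+\|(KC)_{*,j}\|^2\Big)+\frac{\mu^2}{p^2}\|K\|_F^2 .$$

*Proof.* The expectations are immediate. In (a), entry $(i,j)$ is the average of $p$ independent terms with second moment $U\sum_kA_{i,k}^2C_{k,j}^2\le\mu\|C_{*,j}\|^2\le\mu$.

In (b), entry $(i,j)$ is the average of the $p^2$ values $f(k_s,l_t)$, where $f(k,l)=U^2A_{i,k}K_{k,l}C_{l,j}$. Two values that share neither $s$ nor $t$ are independent. Two that share only $s$ have covariance $\mathrm{Var}_k(\mathbb E_lf)$, and symmetrically for $t$. The variance is thus at most
$$\tfrac1p\,\mathbb E_k(\mathbb E_lf)^2+\tfrac1p\,\mathbb E_l(\mathbb E_kf)^2+\tfrac1{p^2}\,\mathbb Ef^2 .$$
Here $\mathbb E_k(\mathbb E_lf)^2=U\sum_kA_{i,k}^2(KC)_{k,j}^2\le\mu\|(KC)_{*,j}\|^2$, and the second term is symmetric. Finally, $\mathbb Ef^2=U^2\sum_{k,l}A_{i,k}^2K_{k,l}^2C_{l,j}^2\le\mu^2\|K\|_F^2$. ∎

We call the sampler in (a) the *plain sampler*. We now choose $K$ for (b). Let $X$ be invertible, let $E=P-X$, and let $T=X^{-1}+\Delta$ be an approximate inverse of $X$. Put $K=CTA-I$. From $X^{-1}P-I=X^{-1}E$ and $PX^{-1}-I=EX^{-1}$ we get
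$$AKC=E+EX^{-1}E+P\Delta P,\tag{1}$$
$$KC=CX^{-1}E+C\Delta P,\qquad AK=EX^{-1}A+P\Delta A.\tag{2}$$
Since $A$ and $C$ are square and $P$ is invertible, $CP^{-1}A=I$. Hence
$$K=C(T-P^{-1})A=CX^{-1}EP^{-1}A+C\Delta A.\tag{3}$$
This last identity is the step that needs square matrices.

Call $X$ **$\eta$-close** if $\|P-X\|_{\max}\le\eta$ and $X$ is zero wherever $P$ is zero.

**Lemma 2.** *Let $(A,C)$ be $(\mu,\kappa)$-regular, let $X$ be $\eta$-close with $\eta\le1/(32\kappa D)$, and let $p\le U$. There is a matrix $F$ and a sampler of width $p$ for it, the* residual sampler, *such that*

*(a) $\|F-E\|_{\max}\le\eta/8$ and $\|F-E\|_F\le\sqrt Z\,\eta/8$;*

*(b) the squared error is at most $\big(18\mu\kappa^2D/p+9\mu^2\kappa^4Z/p^2\big)\eta^2$;*

*(c) a draw takes $O(Up)$ reads and time $O\big(Up^{\omega-1}+\kappa^2Zp\log(\kappa/\eta)\big)$.*

*Proof.* The matrix $E$ is zero wherever $P$ is. So $\|E\|_F\le\sqrt Z\eta$, and its rows and columns have norm at most $\sqrt D\eta$. Its absolute row and column sums are at most $D\eta$, which gives $\|E\|\le D\eta\le1/(32\kappa)$. It follows that $\|X\|\le2$ and $\|X^{-1}\|\le2\kappa$.

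The eigenvalues of $G=X^TX/4$ lie in $[1/(16\kappa^2),1]$. Let
$$T=\tfrac14\sum_{a=0}^{b-1}(I-G)^aX^T,\qquad b=\lceil16\kappa^2\ln(32\kappa/\eta)\rceil .$$
Then $TX=I-(I-G)^b$, so $\Delta=T-X^{-1}=-(I-G)^bX^{-1}$ satisfies $\|\Delta\|\le\eta/16$. As $Z\ge U$, also $\|\Delta\|_F\le\sqrt Z\eta/16$. Put $K=CTA-I$ and $F=AKC$.

For (a), each entry of $EX^{-1}E$ has absolute value at most $2\kappa D\eta^2\le\eta/16$. Also $\|EX^{-1}E\|_F\le2\kappa\|E\|\,\|E\|_F\le\sqrt Z\eta/16$. Now apply (1).

For (b), we use the sampler of Lemma 1(b). By (2), the rows of $AK$ and the columns of $KC$ have norm at most $2\kappa\sqrt D\eta+\eta/16\le3\kappa\sqrt D\eta$. By (3), $\|K\|_F\le3\kappa^2\sqrt Z\eta$. Substituting these bounds gives (b).

For (c), let $A_k,A_l$ be the $U\times p$ matrices of the columns of $A$ with indices $k_s$ and $l_t$, respectively. Let $C_k,C_l$ be the corresponding $p\times U$ matrices of rows of $C$. Only these four matrices are read.

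We compute $TA_l$ by Horner's rule, with $O(b)$ multiplications by $X$ or $X^T$ at cost $O(Zp)$ each. The $p\times p$ matrix $K'=(K_{k_s,l_t})_{s,t}$ is $C_k(TA_l)$, with 1 subtracted wherever $k_s=l_t$. We return $L=(U/p)^2A_kK'$ and $R=C_l$. By Fact 1, the two dense products cost $O(Up^{\omega-1})$. ∎

The terms $D/p$ and $Z/p^2$ in (b) are also the collision probabilities when rows and columns are hashed into $p$ buckets each, as in [15, Lemma 3]. Sampling the inner index twice thus takes the place of hashing the two outer indices.

## 3 Extracting the large entries

Evaluating all entries of $LR$ would take quadratic time. With a more accurate sampler we can test $g\times g$ entries at once.

**Lemma 3.** *Let $F=F_0+F_1$, where $F_0$ has at most $Z$ nonzeros, $\|F_1\|_{\max}\le\tau$ and $\|F_1\|_F\le\sqrt Z\tau$. Let $g\le U$ be a power of two and $0<\varphi<1$. Suppose we have $r=O(\log(U/\varphi))$ independent draws from a sampler for $F$ of width $p\le U$ and error $\tau/(16g)$. Then there is a procedure* Extract *such that*

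*(a) with probability at least $1-\varphi$ it returns a matrix $\tilde F$ with $O(Z)$ nonzeros and $\|\tilde F-F\|_{\max}\le\tau$;*

*(b) it takes time $r\cdot\tilde O\big(Up^{\omega-1}+(U/g)^2p^{\omega-2}+Zp\big)$;*

*(c) it takes time $O(rZp)$ if $Z$ positions that include the nonzeros of $F_0$ are given.*

*Proof.* For $h=g,g/2,\dots,1$, cut $[U]$ into consecutive intervals of length $h$, the last one possibly shorter. A *square of level $h$* is a product of two such intervals. For a square $Q$, let $F_Q$ agree with $F$ on $Q$ and be zero elsewhere.

To each draw $(L,R)$ attach independent uniform vectors $u,v\in\{-1,1\}^U$, and let
$$z(Q)=u^T(LR)_Qv .$$
We say that $Q$ *passes* if $|z(Q)|>\tau/2$ in at least $r/8$ of the draws.

The procedure tests all squares of level $g$. It then descends level by level, testing only the at most four children of each square that passed. It gives up if more than $257Z$ squares pass on one level. For each tested square $\{(i,j)\}$ of level 1 that passes, $\tilde F_{i,j}$ is the median of the $r$ values $(LR)_{i,j}$. All other entries of $\tilde F$ are zero.

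For any fixed matrix $Y$ we have $\mathbb E(u^TYv)^2=\|Y\|_F^2$. A square has at most $g^2$ positions, so $z(Q)-u^TF_Qv$ has second moment at most $\tau^2/256$. We consider two cases.

*Case 1: $Q$ contains a position with $|F_{i,j}|>\tau$.* With all other signs fixed, one of the two values of $v_j$ makes $|(F_Qv)_i|>\tau$. Given this, one of the two values of $u_i$ makes $|u^TF_Qv|>\tau$. So $|u^TF_Qv|>\tau$ with probability at least $1/4$. By Markov's inequality, $|z(Q)|>\tau/2$ with probability at least $1/4-1/64$.

*Case 2: $\|F_Q\|_F\le\tau/16$.* Then $\mathbb E z(Q)^2\le\tau^2/64$, so $|z(Q)|>\tau/2$ with probability at most $1/16$.

In addition, each value $(LR)_{i,j}$ is within $\tau$ of $F_{i,j}$ with probability at least $255/256$. Apply Hoeffding's inequality and a union bound over all squares and positions. With probability at least $1-\varphi$, every square in Case 1 passes, no square in Case 2 passes, and every median is within $\tau$ of its entry.

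On this event, a square that passes either contains a nonzero of $F_0$ or has $\|(F_1)_Q\|_F>\tau/16$. Each level has at most $Z+256Z$ such squares, so the procedure does not give up. It reaches every entry of absolute value above $\tau$, which proves (a).

For (b), form for each draw the signed sums of the rows of $L$ and of the columns of $R$ over all intervals. This takes time $O(Up)$. Each $z(Q)$ is then an inner product of two vectors of length $p$.

Level $g$ is one matrix product of shape $\lceil U/g\rceil\times p\times\lceil U/g\rceil$. By Fact 1 it costs $O((U/g)^2p^{\omega-2})$ if $p\le U/g$, and $O(p^\omega)=O(Up^{\omega-1})$ otherwise. Every further level needs $O(Z)$ inner products.

For (c), take the medians at the given positions only. Elsewhere $|F_{i,j}|=|(F_1)_{i,j}|\le\tau$. ∎

## 4 Computing the product

### 4.1 The case of unknown positions

**Lemma 4.** *Let $(A,C)$ be $(\mu,\kappa)$-regular, let $g\le U$ be a power of two, and let*
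$$p=\big\lceil2^{20}\mu\kappa^2\big(g\sqrt Z+g^2D^2\big)\big\rceil .$$
*An $\varepsilon$-product can be computed with probability at least $1-1/U^2$ using*

*(a) $\tilde O(Up)$ reads;*

*(b) time $\tilde O\big(Up^{\omega-1}+(U/g)^2p^{\omega-2}+\kappa^2Zp\big)$, without the middle term if a pattern is given;*

*(c) $\tilde O\Big(\dfrac{Up^{\omega-1}+(U/g)^2p^{\omega-2}}{M^{\omega/2-1}B}+\dfrac{(U/g)^2+\kappa^2Zp}{B}\Big)$ I/Os, if $B\le\sqrt U$.*

```
η ← 1/(32κD)
X ← Extract(plain sampler of width p, τ = η/2)
delete the entries of X of absolute value at most η/2
while η > ε do
    if X has more than Z nonzeros then give up
    X ← X + Extract(residual sampler of width p for X, τ = η/8)
    delete the entries of X of absolute value at most η/4
    η ← η/2
return X
```
**Algorithm 1:** Multiplication by repeated correction

*Proof.* If $p>U$, direct multiplication meets all three bounds. Otherwise we run Algorithm 1, with fresh randomness in every call of Extract. There are $O(1+\log(1/\varepsilon))$ calls, and we choose $\varphi$ so that their failure probabilities sum to at most $1/U^2$. We show that $X$ is $\eta$-close at every test of the loop condition, as long as no call has failed.

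In the first call, $F=F_0=P$. The plain sampler has squared error $\mu/p\le2^{-20}(\kappa Dg)^{-2}=(\tau/(16g))^2$, so Lemma 3 applies. The result is within $\eta/2$ of $P$ in every entry. The deletion removes all entries at which $P$ is zero, and it leaves an error of at most $\eta$.

Now let $X$ be $\eta$-close at the start of a round. By Lemma 2(a), the matrix $F$ has the form required by Lemma 3, with $F_0=E$ and $\tau=\eta/8$. By Lemma 2(b), the squared error of the sampler is at most
$$\big(18\cdot2^{-20}+9\cdot2^{-40}\big)\eta^2/g^2\le2^{-14}\eta^2/g^2=(\tau/(16g))^2 .$$
Hence
$$\|X+\tilde F-P\|_{\max}\le\|\tilde F-F\|_{\max}+\|F-E\|_{\max}\le\eta/4 .$$
After the deletion the matrix is $\eta/2$-close. This proves correctness. Items (a) and (b) follow from Lemmas 2 and 3, since there are $\tilde O(1)$ draws in total.

For (c), note that $B\le\sqrt U\le p$. Reading the sampled rows and columns and changing layouts by sorting costs $\tilde O(Up/B)$. Fact 1 accounts for the dense products. Collecting the tests of level $g$ costs $\tilde O((U/g)^2/B)$.

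The rest consists of $\tilde O(\kappa^2Z)$ operations, each on single words or on contiguous vectors of length $p$. These are the row operations that apply $X$ and $X^T$, the signed sums, the inner products and the list updates. Each costs $O(p/B)$ I/Os. ∎

*Proof (of Theorem 2).* Use Lemma 4 with $g$ the largest power of two not exceeding $(U/\sqrt Z)^{1/3}$. Then $g\sqrt Z=\Theta((UZ)^{1/3})$. By balance, $g^2D^2=O(Z^{5/3}U^{-4/3})$, which is $O((UZ)^{1/3})$ because $Z\le U^{5/4}$. Thus $p=\tilde O((UZ)^{1/3})$ and $(U/g)^2=O(Up)$, and the stated bounds follow. ∎

### 4.2 The case of a given pattern

The term $D^2$ arises because we make $\|E\|$ small by making every entry of $E$ small. With a pattern we can control the spectral norm directly.

**Fact 5 ([20], Corollary 6.2.1).** *Let $Y$ be a random $U\times U$ matrix such that $\|Y\|$, $\|\mathbb E\,YY^T\|$ and $\|\mathbb E\,Y^TY\|$ are all at most $\nu$. For $0<x\le1$, the average $\bar Y$ of $n$ independent copies satisfies $\Pr[\|\bar Y-\mathbb EY\|\ge x]\le2U\exp(-nx^2/(4\nu))$.*

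**Lemma 5.** *Let $(A,C)$ be $(\mu,\kappa)$-regular and let a pattern be given. Then $\tilde O(\mu\kappa^2U(\sqrt Z+D))$ reads suffice to find an $\varepsilon$-product with probability at least $1-1/U^2$.*

*Proof.* Let $\Gamma$ be the $0/1$ matrix of the pattern, so $\|\Gamma\|\le D$. For uniform $k\in[U]$ put
$$Y=U\operatorname{diag}(A_{*,k})\,\Gamma\operatorname{diag}(C_{k,*}) .$$
Then $\mathbb EY=P$ and $\|Y\|\le\mu D$. Write $\circ$ for the entrywise product. Since $AA^T\preceq I$, the Schur product theorem gives
$$\mathbb E\,YY^T\preceq\mu\sum_k\operatorname{diag}(A_{*,k})\,\Gamma\Gamma^T\operatorname{diag}(A_{*,k})=\mu(AA^T)\circ(\Gamma\Gamma^T)\preceq\mu\,I\circ(\Gamma\Gamma^T)\preceq\mu DI .$$
The same bound holds for $\mathbb E\,Y^TY$. By Fact 5, an average $X_0$ of $O(\mu\kappa^2D\log U)$ copies has $\|X_0-P\|\le1/(16\kappa)$ with probability at least $1-1/(2U^2)$.

Let $\mathcal K$ be the set of matrices $X$ that are supported on the pattern and satisfy $\|X-X_0\|\le1/(16\kappa)$. It is closed and convex, and it contains $P$. Every $X\in\mathcal K$ has $\|E\|\le1/(8\kappa)$ and $\|X^{-1}\|\le2\kappa$.

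Given $X\in\mathcal K$, use Lemma 1(b) with $K=CX^{-1}A-I$ and $p=\lceil2^{10}\mu\kappa^2(\sqrt Z+D)\rceil$. By (2) and (3) with $\Delta=0$, the variances at the positions of the pattern sum to at most
$$\frac{\mu D}{p}\big(\|AK\|_F^2+\|KC\|_F^2\big)+\frac{\mu^2Z}{p^2}\|K\|_F^2\le\Big(\frac{8\mu\kappa^2D}{p}+\frac{4\mu^2\kappa^4Z}{p^2}\Big)\|E\|_F^2\le\frac{\|E\|_F^2}{64}.$$

Let $\tilde F$ be the entrywise median of $O(\log(U/\varphi))$ draws on the pattern, and zero elsewhere. With probability at least $1-\varphi$, every median is within two standard deviations of the corresponding entry of $AKC$. Then (1) gives
$$\|X+\tilde F-P\|_F\le\tfrac14\|E\|_F+\|EX^{-1}E\|_F\le\tfrac12\|E\|_F .$$

We replace $X$ by the point of $\mathcal K$ nearest to $X+\tilde F$ in Frobenius norm. As $\mathcal K$ is convex and contains $P$, this projection does not increase the distance to $P$. Starting from $X_0$, we reach error $\varepsilon$ after $O(\log(U/\varepsilon))$ rounds. We choose $\varphi$ so that the rounds fail with total probability at most $1/(2U^2)$. Each draw takes $O(Up)$ reads. ∎

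*Proof (of Theorem 3).* The entrywise median of $O(\log U)$ draws of the plain sampler of width $\lceil4\mu/\varepsilon^2\rceil$ is an $\varepsilon$-product with the required probability. If this width exceeds $U$, we multiply directly. This gives the first term in both minima.

The second term in (a) is Lemma 4 with $g=1$, and the second term in (b) is Lemma 5. For (c), use Lemma 4(b) with $g=1$. Here $D^2=O(\sqrt Z)$, so $p=\tilde O(\sqrt Z)$. ∎

## 5 Lower bounds

In this section $H$ is the normalized Walsh–Hadamard matrix of the appropriate order $m$. It is symmetric and orthogonal, and its entries are $\pm m^{-1/2}$. Its columns are $h_1,\dots,h_m$, and $e_1,\dots,e_m$ are the standard unit vectors.

### 5.1 The regular balanced case

We hide a sparse matrix as a sum of two noisy matrices, one in each factor. Let $d\le m$ be powers of two and let $t>0$. Let $\Gamma\subseteq[m]^2$ be the set of the $n=md$ positions in the diagonal $d\times d$ blocks. We choose $m\times m$ matrices as follows:

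- $S$ has independent Gaussian entries of mean 0 and variance $1/t$ on $\Gamma$, and is zero elsewhere;
- $W$ has independent Gaussian entries of mean 0 and variance $1/m$, independent of $S$;
- $V=S-W$.

**Lemma 6.** *Assume $n\ge t^2/4$. Let a deterministic algorithm adaptively read $q\le mt/8$ entries of $WH$ and $HV$. Conditioned on what it has read, $S$ is Gaussian, and some entry of $S$ has variance at least $1/(4t)$.*

*Proof.* We use the Frobenius inner product. The entries that can be read are
$$(WH)_{i,k}=\langle W,e_ih_k^T\rangle,\qquad (HV)_{l,j}=\langle V,h_le_j^T\rangle .$$
Each of the families $\{e_ih_k^T\}$ and $\{h_le_j^T\}$ is an orthonormal basis. Every inner product between the two families is $\pm1/m$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of the members that were read from the first and the second family. Let $\Pi_\Gamma$ project onto the space $\mathbb R^\Gamma$ of matrices supported on $\Gamma$. Then
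$$\operatorname{tr}(\Pi_1\Pi_2)\le q^2/m^2,\qquad \operatorname{tr}(\Pi_\Gamma\Pi_2)\le qd/m.\tag{4}$$

The vector $\xi=(\sqrt t\,S,\sqrt m\,W)$ is a standard Gaussian in $\mathbb R^\Gamma\times\mathbb R^{m\times m}$. Each read returns a linear form in $\xi$ that is determined by the earlier answers. Orthogonal components of a standard Gaussian are independent. By induction on the reads, $\xi$ is therefore conditionally a fixed vector plus a standard Gaussian on the common kernel of the forms. With $\lambda=\sqrt{t/m}$, this kernel is
$$\mathcal N=\{(s,w):\ \Pi_1w=0,\ \Pi_2(s-\lambda w)=0\}.$$
We show that every $s$ in a large subspace extends to a short vector of $\mathcal N$.

Let $c_1,c_2,\dots$ be an orthonormal basis of the range of $\Pi_2$ consisting of eigenvectors of $\Pi_2\Pi_1\Pi_2$, with eigenvalues $\theta_1,\theta_2,\dots$. By (4), at most $2q^2/m^2\le t^2/32\le n/8$ of these eigenvalues exceed $1/2$. Again by (4), at most $qd/t\le n/8$ eigenvalues of $\Pi_\Gamma\Pi_2\Pi_\Gamma$ exceed $\lambda^2$.

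Let $\mathcal S\subseteq\mathbb R^\Gamma$ be the subspace orthogonal to the eigenvectors of both these kinds. Its dimension is at least $3n/4$. For a unit vector $s\in\mathcal S$ we have $\|\Pi_2s\|_F\le\lambda$. Put
$$w=\frac1\lambda\sum_{a:\ \theta_a\le1/2}\frac{\langle s,c_a\rangle}{1-\theta_a}\,(I-\Pi_1)c_a .$$
Clearly $\Pi_1w=0$. Since $\Pi_2(I-\Pi_1)c_a=(1-\theta_a)c_a$, we also have $\lambda\Pi_2w=\Pi_2s$. Thus $(s,w)\in\mathcal N$. The vectors $(I-\Pi_1)c_a$ are pairwise orthogonal and have squared norms $1-\theta_a$. Hence $\|w\|_F^2\le2\lambda^{-2}\|\Pi_2s\|_F^2\le2$.

The conditional variance of $\langle\sqrt t\,S,s\rangle$ is the squared norm of the projection of $(s,0)$ onto $\mathcal N$. This is at least
$$\frac{\langle(s,0),(s,w)\rangle^2}{\|s\|_F^2+\|w\|_F^2}\ge\frac13 .$$
Summing over an orthonormal basis of $\mathcal S$ shows that the conditional covariance of $\sqrt t\,S$ has trace at least $n/4$. So one of its $n$ diagonal entries is at least $1/4$. ∎

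**Fact 6 ([10], Theorem II.13).** *A $d\times d$ matrix of independent standard Gaussians has norm above $2\sqrt d+x$ with probability at most $e^{-x^2/2}$.*

*Proof (of Theorem 4).* Let $m=U/2$ and $t=\min\{2^{-16}\varepsilon^{-2},\sqrt Z/2\}$. For large $U$ we have $\ln U\le t\le m$. Let $d$ be the largest power of two not exceeding $\min\{t,Z/U\}$. Then $n=md\ge\min\{mt/2,Z/4\}\ge t^2/2$. Take
$$A=\frac18\begin{pmatrix}H&WH\\0&H\end{pmatrix},\qquad C=\frac18\begin{pmatrix}H&HV\\0&H\end{pmatrix},\qquad\text{so that}\qquad P=\frac1{64}\begin{pmatrix}I&S\\0&I\end{pmatrix}.$$
The nonzeros of $P$ lie in a fixed set of $U+md\le Z$ positions, with at most $d+1\le D$ in each row and column. Giving this pattern to the algorithm reveals nothing.

By Fact 6 and a union bound over the blocks of $S$, with probability $1-o(1)$,
$$\|W\|\le3,\qquad\|S\|\le\big(2\sqrt d+2\sqrt{\ln U}\big)/\sqrt t\le4 .$$
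In that case $\|V\|\le7$, so $\|A\|,\|C\|\le1$ and $\|P^{-1}\|\le320$. The entries of $WH$ and $HV$ are centered Gaussians of variance at most $1/m+d/(mt)\le2/m$. With probability $1-o(1)$ they are all $O(\sqrt{\log U/U})$. So the pair is $(O(\log U),320)$-regular with probability $1-o(1)$.

Suppose that an algorithm as in the theorem makes at most $mt/8$ reads. On inputs that are not regular, we stop it at this limit. It succeeds on our random input with probability at least $2/3-o(1)$, and so it does for some fixed choice of its random bits.

By Lemma 6, conditioned on its reads, some entry of $S$ is Gaussian with standard deviation at least $1/(2\sqrt t)$. Success requires this entry to lie in an interval of length $128\varepsilon$ determined by the output. The probability of that is at most
$$\frac{128\varepsilon\cdot2\sqrt t}{\sqrt{2\pi}}\le\frac1{\sqrt{2\pi}}<\frac12 ,$$
a contradiction. Hence more than $mt/8=\Omega(U\min\{\varepsilon^{-2},\sqrt Z\})$ reads are needed. ∎

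### 5.2 The unbalanced and irregular cases

**Lemma 7.** *Let $U\ge4$ be a power of two, $Z=2U$ and $\varepsilon<1/(8U)$. Returning an $\varepsilon$-product with probability at least $2/3$ takes $\Omega(U^2)$ reads on each of the following classes:*

*(a) $(1,4)$-regular pairs with $D=U$;*

*(b) $(U,4)$-regular pairs with $D=2$;*

*(c) $(2,2U)$-regular pairs with $D=2$;*

*(d) pairs of a $U\times2U$ and a $2U\times U$ matrix that satisfy the inequalities of $(1,8)$-regularity, with $D=2$.*

*Proof.* Let $J$ be either zero or $e_ie_k^T$ with $i\ne k$. In (c) all blocks have order $m=U/2$, and elsewhere they have order $U$. Consider the following inputs.

| | $A$ | $C$ | $P$ |
|---|---|---|---|
| (a) | $(H+J/\sqrt U)/2$ | $H$ | $(I+JH/\sqrt U)/2$ |
| (b) | $(I+J)/2$ | $I$ | $(I+J)/2$ |
| (c) | $\frac{I+J}{2\sqrt m}\oplus H$ | $\frac{I}{\sqrt m}\oplus H$ | $\frac{I+J}{U}\oplus I$ |
| (d) | $\frac12\big(H\ \ \ J/\sqrt U\big)$ | $\frac12\big(H\ \ \ I/\sqrt U\big)^T$ | $(I+J/U)/4$ |

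Each belongs to its class, since $\|J\|\le1$, $\|JH/\sqrt U\|\le1/2$ and $(I+xJ)^{-1}=I-xJ$.

In every case there are $\Omega(U^2)$ choices of $J\ne0$. Compared with $J=0$, each changes a different single entry of $A$, and changes some entry of $P$ by at least $1/(4U)>2\varepsilon$. When run on the input with $J=0$, a correct algorithm must therefore read each of these entries with probability at least $1/3$. ∎

## References

1. A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *SODA*, 2024.
2. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 31(9), 1988.
3. A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
4. H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton. Output-sparse matrix multiplication using compressed sensing. arXiv:2508.10250, 2025.
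5. T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27(3), 2009.
6. K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.
7. H. Buhrman and R. Špalek. Quantum verification of matrix products. In *SODA*, 2006.
8. E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *J. Algorithms*, 30(2), 1999.
9. G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.
10. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
11. D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49(3), 1989.
12. P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. *SIAM J. Comput.*, 36(1), 2006.
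13. O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496, 2026.
14. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 57(3), 2011.
15. R. Jacob and M. Stöckel. Fast output-sensitive matrix multiplication. In *ESA*, 2015.
16. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
17. R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 5(3), 2013.
18. R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. In *ESA*, 2014.
19. M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8), 2008.
20. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2), 2015.
21. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.
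22. R. Williams and H. Yu. Finding orthogonal vectors in discrete structures. In *SODA*, 2014.
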